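# Analyzing the Limits of Mirrored Sampling: The Optimal Convergence Rate of Elitist Evolution Strategies with Limited Memory

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mirrored sampling lets the (1+1)-ES remember one vector and thereby improves its normalized convergence rate on spherical functions from $-0.202$ to $-0.235$. This paper determines how much remembered vectors can achieve. We present an elitist strategy that stores one point besides the parent and creates its single offspring by reflecting the parent in a random hyperplane through that point. With a step-size rule that uses only comparisons, its normalized rate tends to $-1/\pi\approx-0.318$ as the dimension $d$ goes to infinity. We prove that this is optimal: no rotation- and translation-invariant algorithm that stores $o(d)$ points is faster per comparison, whatever its sampling distribution, step-size rule and scalar memory. The condition $o(d)$ is sharp, since any linear number of stored points gives a strictly better rate. We also bound the rate in terms of the success frequency. The optimum requires a frequency of $1/2$, and at frequency $1/5$ the rate cannot be better than $-0.245$.

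**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization; F.2.1 [Analysis of Algorithms and Problem Complexity]: Numerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Evolution Strategies, Mirroring, Plus-Selection, Limited Memory, Lower Bounds

## 1. INTRODUCTION

Evolution strategies (ESs) minimize a function $f:\mathbb R^d\to\mathbb R$ by sampling points and comparing their values. The (1+1)-ES samples one offspring around its parent and keeps the better of the two. On spherical functions, with the best step-size and for large $d$, the logarithm of its distance to the optimum decreases by $0.202/d$ per evaluation [9, 15].

Dependent samples can accelerate this process [18]. With *mirrored sampling* and *sequential selection* [4], an unsuccessful mutation is followed by its negative. Auger, Brockhoff and Hansen [2] proved that this raises the constant to $0.235$, and they report no faster single-parent strategy. Weighted recombination reaches $0.25$ with positive weights [1], $0.390$ when mirroring is added [3], and $0.5$ when negative weights are allowed [1]. These strategies, however, rank a population and so extract more than one comparison from each evaluation.

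The mirrored strategy differs from the (1+1)-ES only in that it remembers one vector. This suggests two questions. *Is mirroring the best use of that vector? What is gained by remembering more of them?* The counting argument of Teytaud and Gelly [17] limits the constant to $\ln2\approx0.693$ per binary comparison, but it takes no account of memory. We show that the optimal constant is $1/\pi$ for one vector, that it is still $1/\pi$ for $o(d)$ vectors, and that it is larger for $\Omega(d)$ vectors.

Several ingredients have precedents. Our algorithm class is a continuous counterpart of unbiased black-box algorithms of bounded arity [7, 12]. Combining reversed steps with a stored bias vector goes back at least to [16], and orthogonal mutations are studied in [19]. Viewing a comparison of distances as a halfspace query is standard. Adaptive queries of this kind are known to give exponential convergence, with unspecified constants [6, 13]. The exponent $1/\pi$ appears in the statistical mechanics of a particular on-line perceptron rule with selected examples [10], and our update of the stored point is of that type. The function $J$ below and its maximum $2/\pi$ govern one-bit estimation from independent Gaussian samples [11]. What is new here, to our knowledge, is a lower bound with the sharp constant for *all* invariant algorithms with sublinear memory, together with an elitist strategy that attains it.

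Section 2 defines the algorithm class and the new strategy. Section 3 defines convergence rates and explains the proof ideas. Section 4 derives a convergence rate and the lower bound in finite dimension. Section 5 adds step-size adaptation and obtains the asymptotically optimal rate. Section 6 gives numerical values.

**Notations.** A function is *spherical* if $f(x)=g(\|x-x^*\|)$ with $g$ strictly increasing. The standard normal density and distribution function are $\varphi$ and $\Phi$. The vector $U$ is uniform on the unit sphere of $\mathbb R^d$, and
$$a=E|U_1|,\qquad H=|U_1|+\dots+|U_m|.$$
The orthogonal projection onto a subspace $F$ is $\Pi_F$. All constants in $O(\cdot)$ are absolute.

## 2. ELITIST STRATEGIES WITH MEMORY AND REFLECTED SAMPLING

### 2.1 Algorithm Description

DEFINITION 1. An *invariant algorithm with memory $m$* has a state $(P^0,\dots,P^m,\omega)$. It consists of $m+1$ points of $\mathbb R^d$ and an element $\omega$ of a standard Borel space. The point $X=P^0$ is the *parent*, and initially all points equal $X_0$.

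In each iteration, a Markov kernel applied to the state produces two points $Y,Y'$ and three candidate states. The sign of $f(Y)-f(Y')$ selects the next state among these three. The kernel is required to commute with every isometry of $\mathbb R^d$, where an isometry acts on all points and leaves the $\omega$-components unchanged.

An iteration is *successful* if $f(Y)<f(Y')$. The algorithm is *elitist* if $Y'=X$ always holds and the parent is replaced, by $Y$, exactly in the successful iterations.

An iteration costs one comparison, and for an elitist algorithm it costs one evaluation. The component $\omega$ is unrestricted. It can hold step-sizes, counters, inner products and the outcomes of all past comparisons. A vector $w$ is stored as the point $X+w$.

With any comparison-based rule for its scalar step-size, the (1+1)-ES has memory 0 and its mirrored variant has memory 1. An evolution path, a stored search direction or a member of a population each costs one further point.

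**Reflected sampling.** Mirrored sampling reflects an offspring in the parent. We instead reflect the parent in a hyperplane through a second point $M$, the *center*. The center then takes a step toward the side of the winner.

**Algorithm 1.** One block of the (1+1)-ES with reflected sampling.

```
given: parent X, center M, step-size η > 0, block length 1 ≤ m ≤ d
for i = 1, ..., m do
    u_i ← uniform unit vector orthogonal to u_1, ..., u_{i-1}
    Y ← X − 2⟨X − M, u_i⟩ u_i
    if f(Y) < f(X) then X ← Y
    M ← M + η sign(⟨X − M, u_i⟩) u_i
```

Between iterations, the strategy stores $X$, $M$ and at most $m-1$ directions. It is therefore elitist and invariant with memory $m$. The main case is $m=1$, in which each direction is drawn independently and then forgotten.

### 2.2 General Properties of Reflected Sampling

The following proposition shows that the motion of the center does not depend on where the parent is.

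PROPOSITION 1. *Let $d\ge2$ and let $f$ be spherical. Start a block with $X\ne M$ and $r=\|M-x^*\|>0$. Almost surely (a.s.), it ends with points $X^+\neq M^+$, where*
$$M^+=M+\eta\sum_{i=1}^m \operatorname{sign}\langle x^*-M,u_i\rangle\,u_i .$$
*Moreover,*
$$\|M^+-x^*\|^2=r^2-2\eta r\tilde H+m\eta^2,\tag{1}$$
*where $\tilde H$ is independent of the past and distributed as $H$.*

PROOF. Iteration $i$ moves $X$ and $M$ only along $u_i$. Hence $w_i=\langle X-M,u_i\rangle$ and $\xi_i=\langle x^*-M,u_i\rangle$ keep their initial values until iteration $i$. Both are a.s. nonzero. In that iteration,
$$\|Y-x^*\|^2-\|X-x^*\|^2=(w_i+\xi_i)^2-(w_i-\xi_i)^2=4w_i\xi_i .$$
So $w_i$ is replaced by $-w_i$ exactly when its sign differs from that of $\xi_i$. This proves the formula for $M^+$.

Expanding the square gives (1) with $\tilde H=\sum_i|\xi_i|/r$, which has the stated law because the frame $(u_i)$ is uniform. Finally, $|\langle X^+-M^+,u_1\rangle|=\big||w_1|-\eta\big|$ is a.s. nonzero. □

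COROLLARY 2 (IDENTICAL TRACE AT HALF THE COST). *For $m=1$, the center moves to the better of the two points $M\pm\eta u_1$. It thus follows the parent of the mirrored $(1,2)$-ES with mutation vector $\eta u_1$, while using one evaluation per step instead of two.*

## 3. LINEAR CONVERGENCE AND LOWER BOUNDS

Let $X_t$ be the parent after $t$ iterations. For a general algorithm the convergence rate need not exist, so we use
$$\underline{\mathrm{CR}}=\liminf_{t\to\infty}\frac1t\ln\|X_t-x^*\|,\qquad \overline{\mathrm{CR}}=\limsup_{t\to\infty}\frac1t\ln\|X_t-x^*\| .$$
More negative values mean faster convergence. The *normalized* rate is the rate multiplied by $d$.

DEFINITION 2. The constant $c(m,d)$ is the supremum of all $c$ for which some elitist invariant algorithm with memory $m$ satisfies $\overline{\mathrm{CR}}\le-c/d$ a.s. on every spherical function with $x^*\ne X_0$.

The rates in [2, 9] are derived for the *scale-invariant* step-size, which is proportional to the distance to the optimum. We use this idealization in Section 4.2. Definition 1 excludes it, because an algorithm with memory could read function values off its own step-sizes. Section 5.1 therefore replaces it by a real adaptation rule.

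**Objective for the rest of the paper.** We prove that $c(m,d)\to1/\pi$ when $1\le m=o(d)$, and only then.

**How to prove a lower bound in the presence of memory?** A one-step argument as in [9] fails, because stored points can hold progress that the parent collects later. We therefore measure the distance from $x^*$ to the *affine hull* of the stored points.

By invariance, the direction from this hull to $x^*$ can be treated as uniformly random. We follow the algorithm over a window of $L$ comparisons with $m\ll L\ll d$. Within the window, the conditional law of this direction has strongly log-concave low-dimensional marginals. As a result, each comparison reduces the squared distance by a fraction of at most about $2/(\pi d)$. The stored points contribute a further fraction of about $(m+1)/d$, but only once per window.

## 4. CONVERGENCE RATE ON SPHERICAL FUNCTIONS IN FINITE DIMENSION

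### 4.1 Preliminary Results and Definitions

LEMMA 3. *For $d\ge2$ we have $2/(\pi d)\le a^2<1/d$, $E[H]=ma$ and $\operatorname{Var}H\le m/d$. Moreover, $da^2\to2/\pi$ as $d\to\infty$.*

PROOF. Write a standard normal vector as $\mathcal N=\|\mathcal N\|U$ with independent factors. Then $a=\sqrt{2/\pi}\,/E\|\mathcal N\|$, where $E\|\mathcal N\|\le\sqrt d$ and $E\|\mathcal N\|/\sqrt d\to1$. Also $a^2<E[U_1^2]=1/d$.

The same decomposition gives $E|U_1U_2|=2/(\pi d)\le a^2$. The terms of $H$ thus have nonpositive covariances, and each has variance at most $1/d$. □

DEFINITION 3. For $0<p<1$ let
$$J(p)=\frac{\varphi(\Phi^{-1}(p))^2}{p(1-p)},$$
and extend $J$ continuously by $J(0)=J(1)=0$.

LEMMA 4. *The function $J$ is strictly concave and symmetric about $1/2$. Its maximum is $J(1/2)=2/\pi$.*

PROOF. Symmetry is clear. Let $p=\Phi(-t)$ with $t\ge0$, let $q=1-p$, and write $\varphi$ for $\varphi(t)$. Then $d\varphi/dp=t$ and $dt/dp=-1/\varphi$. Differentiating $J=\varphi^2/p+\varphi^2/q$ twice in $p$ gives
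$$J''=\frac2p(e_+^2-1)+\frac2q(e_-^2-1),\qquad e_+=\frac\varphi p-t,\quad e_-=\frac\varphi q+t .$$
A standard normal variable conditioned to exceed $\pm t$ has variance $1-e_\pm(e_\pm\pm t)>0$. Hence $e_\pm^2-1<\mp te_\pm$, and therefore
$$J''<-\frac{2t}{(pq)^2}D(t),\qquad D(t)=\varphi\cdot(q-p)-tpq .$$

It remains to show that $D\ge0$. Differentiating in $t$ gives $D'=2\varphi^2-pq$ and $D''=\varphi\cdot(q-p-4t\varphi)$. The last factor vanishes at 0, has derivative $(4t^2-2)\varphi$, and tends to 1. So $D''$ is first negative and then positive on $(0,\infty)$.

Since $D'(0)=1/\pi-1/4>0$ and $D'(\infty)=0$, the function $D'$ is first positive and then negative. With $D(0)=D(\infty)=0$, this gives $D\ge0$. □

We call a law *$v$-log-concave* if it has a density $\psi(y)e^{-\|y\|^2/(2v)}$ with $\psi$ log-concave. Conditioning on a convex set of positive probability preserves this property. We use two published facts:

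- Orthogonal projections of a $v$-log-concave law are $v$-log-concave. This follows from Prékopa's theorem that marginals of log-concave functions are log-concave [14].
- A $v$-log-concave law on $\mathbb R$ is the image of the standard normal law under a nondecreasing $\sqrt v$-Lipschitz map. This is the one-dimensional case of Caffarelli's contraction theorem [5].

LEMMA 5. *Let $Z$ be a real random variable with a $v$-log-concave law, and let $A$ be any event of probability $p\in(0,1)$. Then $\operatorname{Var}Z\le v$ and $\operatorname{Cov}(Z,1_A)\le\sqrt{v\,p(1-p)J(p)}$.*

PROOF. Let $Z$ have the law of $T(\mathcal N)$, with $\mathcal N$ standard normal and $T$ as above. For an independent copy $\mathcal N'$ we get $\operatorname{Var}Z=\frac12E[(T(\mathcal N)-T(\mathcal N'))^2]\le v$.

Among events of probability $p$, an upper level set of $Z$ maximizes $E[Z1_A]$. With $\Phi(-t)=p$, this gives
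$$\operatorname{Cov}(Z,1_A)\le\operatorname{Cov}(T(\mathcal N),1_{\{\mathcal N>t\}})\le\sqrt v\operatorname{Cov}(\mathcal N,1_{\{\mathcal N>t\}})=\sqrt v\,\varphi(t).$$
The second inequality holds because $\sqrt v\,x-T(x)$ and $1_{\{x>t\}}$ are both nondecreasing in $x$. □

### 4.2 Convergence Rate for Reflected Sampling

THEOREM 1. *Let $d\ge2$ and $1\le m\le d$. Repeat Algorithm 1 on a spherical function, starting from $M_0\notin\{X_0,x^*\}$. Let $M_k$ be the center after $k$ blocks, and use the step-size $\eta=a\|M_k-x^*\|$ in the next block. Then a.s.*
$$\lim_{k\to\infty}\frac1{km}\ln\|M_k-x^*\|=\frac1{2m}E\ln(1-2aH+ma^2)\le\frac{\ln(1-ma^2)}{2m}<-\frac1{\pi d}.\tag{2}$$

PROOF. By (1), the ratios $\|M_{k+1}-x^*\|^2/\|M_k-x^*\|^2$ are independent copies of $1-2aH+ma^2$. Since $H\le\sqrt m$ and $ma^2<1$, they lie between $(1-a\sqrt m)^2>0$ and 2. The law of large numbers gives the limit. Jensen's inequality and Lemma 3 give the two bounds. □

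This theorem concerns the center. In Section 5.1 the rate is transferred to the parent.

### 4.3 Lower Bound for All Invariant Algorithms

We first analyze a single window.

LEMMA 6. *Let $L\ge1$, $K=L+m+1\le n-3$ and $v=1/(n-K-2)$. Let $\theta$ be uniform on the unit sphere of $\mathbb R^n$. A deterministic procedure asks $L$ times for the sign of an affine function of $\theta$, each function depending on the earlier answers. It then outputs a linear subspace $F$ of dimension at most $m+1$.*

*Let $\bar p$ be the expected fraction of negative answers, and put $\Delta=-\frac12\ln(1-\|\Pi_F\theta\|^2)$. Then*
$$E[\Delta]\le\frac v2\Big(LJ(\bar p)+m+1+\frac{K(K+2)}{2n}\Big).\tag{3}$$
*Moreover, $E[\Delta^2]$ is bounded by a finite constant that depends only on $n$ and $K$.*

PROOF. *Conditional laws.* The projection of $\theta$ onto a fixed $K$-dimensional subspace has a density proportional to $(1-\|y\|^2)^{1/(2v)}$ on the unit ball. This law is $v$-log-concave, because
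$$\ln(1-\|y\|^2)+\|y\|^2=-\sum_{k\ge2}\|y\|^{2k}/k$$
is concave.

Fix a sequence of at most $L$ answers that has positive probability, and fix a unit vector $e$. Choose a $K$-dimensional subspace that contains $e$ and the gradients of the functions asked along this sequence. The answers restrict the projection of $\theta$ onto this subspace to a convex set. Hence, *given the answers, $\langle\theta,e\rangle$ is $v$-log-concave for every unit vector $e$.*

*The conditional mean.* Let $\mu_t$ be the conditional expectation of $\theta$ given the first $t$ answers. This is a martingale with $\mu_0=0$. Condition on the first $t$ answers, and let $p_t$ be the probability of the event $A$ that the next answer is negative. The answer zero has probability 0 or 1. Thus $\mu_{t+1}=\mu_t$ if $p_t\in\{0,1\}$.

Otherwise $\mu_{t+1}$ equals a vector $\mu^-$ on $A$ and a vector $\mu^+$ off $A$. Write $\mu^--\mu^+=\|\mu^--\mu^+\|\,e$ with $\|e\|=1$. Then
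$$\operatorname{Cov}(\langle\theta,e\rangle,1_A)=p_t(1-p_t)\|\mu^--\mu^+\|.$$
By Lemma 5, the conditional expectation of $\|\mu_{t+1}-\mu_t\|^2$ is
$$p_t(1-p_t)\|\mu^--\mu^+\|^2\le vJ(p_t).$$
Martingale increments are orthogonal and $J$ is concave, so $E\|\mu_L\|^2\le vLJ(\bar p)$.

*The subspace.* Given all answers, $F$ is fixed. By Lemma 5, each coordinate of $\theta$ in an orthonormal basis of $F$ has conditional variance at most $v$. Hence $G=\|\Pi_F\theta\|^2$ satisfies
$$E[G]\le E\|\mu_L\|^2+(m+1)v\le v\big(LJ(\bar p)+m+1\big).\tag{4}$$

*The logarithm.* Orthonormalize the gradients in the order in which they are asked, followed by a basis of $F$. Skip dependent vectors, and complete the list to $K$ orthonormal vectors $e_1,\dots,e_K$. Each $e_i$ is determined by the coordinates $\langle\theta,e_j\rangle$ with $j<i$. By rotation invariance and induction, $(\langle\theta,e_i\rangle)_{i\le K}$ has the law of the first $K$ coordinates of $\theta$.

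So $B=\sum_i\langle\theta,e_i\rangle^2$ has the Beta$(K/2,(n-K)/2)$ law, and $G\le B$. It follows that
$$2\Delta=G+\sum_{k\ge2}\frac{G^k}k\le G+\frac{B^2}{2(1-B)},\qquad E\Big[\frac{B^2}{1-B}\Big]=\frac{vK(K+2)}n .$$
Together with (4), this proves (3). The last claim follows from $0\le2\Delta\le-\ln(1-B)$. □

THEOREM 2 (LOWER BOUND). *Let $L\ge1$ and $K=L+m+1\le d-m-3$. Define*
$$\Gamma(p)=\frac1{d-m-K-2}\Big(\frac{J(p)}2+\frac{m+1}{2L}+\frac{K(K+2)}{4L(d-m)}\Big).$$
*Every invariant algorithm with memory $m$, elitist or not, satisfies*
$$\underline{\mathrm{CR}}\ge-\Gamma(1/2)\quad\text{a.s.}$$
*on every spherical function with $x^*\ne X_0$. On the event that the fraction of successful iterations converges to $p$, it a.s. satisfies $\underline{\mathrm{CR}}\ge-\Gamma(p)$.*

PROOF. Let $r_t$ be the distance from $x^*$ to the affine hull of the points stored at time $t$. Then $r_0>0$ and $\|X_t-x^*\|\ge r_t$.

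Condition on the past up to a time $t$ with $r_t>0$. Let $o$ be the point of the hull closest to $x^*$. Let $V$ be the space of vectors orthogonal to the hull, and let $n=\dim V\ge d-m$. Then $x^*=o+r_t\theta$ for a unit vector $\theta\in V$.

The isometries that fix the hull pointwise also fix the state, and they act transitively on the unit vectors of $V$. By invariance, such an isometry maps the future run with optimum $x^*$ to a run with the transformed optimum and the same comparison outcomes. So the joint law of $r_{t+L}$ and the next $L$ outcomes is the same for all $\theta$. To compute it, we may take $\theta$ uniform and independent of the algorithm's random numbers.

Fix these random numbers. Each comparison then returns the sign of
$$\|Y-o\|^2-\|Y'-o\|^2-2r_t\langle Y-Y',\theta\rangle,$$
which is an affine function of $\theta$ determined by the earlier answers. Let $F$ be the linear span of the $m+1$ vectors $\Pi_V(P^i-o)$, where the $P^i$ are the points stored at time $t+L$. The map $x\mapsto\Pi_V(x-o)$ does not increase distances. It sends $x^*$ to $r_t\theta$ and the new hull into $F$. Therefore
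$$r_{t+L}\ge r_t\sqrt{1-\|\Pi_F\theta\|^2}.$$

Now apply Lemma 6 and average over the random numbers, using the concavity of $J$. The right-hand side of (3) decreases in $n$. Hence $D_t=\max\{0,\ln(r_t/r_{t+L})\}$ satisfies
$$E[D_t\mid\text{past}]\le L\,\Gamma(\bar p_t),\qquad E[D_t^2\mid\text{past}]\le C .\tag{5}$$
Here $\bar p_t$ is the conditional expectation of the fraction of successes in the window, and $C$ depends only on $d$, $m$ and $L$. The same argument with windows of length 1 shows that a.s. $r_t>0$ for all $t$.

Fix $t_0\in\{0,\dots,L-1\}$ and let $t_j=t_0+jL$. By (5), the strong law for martingale differences with bounded second moments, and the concavity of $\Gamma$, we have a.s.
$$\frac1{kL}\ln\frac{r_{t_0}}{r_{t_k}}\le\frac1{kL}\sum_{j<k}D_{t_j}\le\Gamma\Big(\frac1k\sum_{j<k}\bar p_{t_j}\Big)+o(1)\qquad(k\to\infty).$$
The right-hand side is at most $\Gamma(1/2)+o(1)$. By the same strong law, the argument of $\Gamma$ differs by $o(1)$ from the observed fraction of successes. Since every time belongs to one of the $L$ residue classes, both claims follow. □

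REMARK 1. Suppose that each iteration reveals the exact value $\|Y-x^*\|^2$. This value is also affine in $\theta$, so $G\le B$ still holds. It gives $2E[\Delta]\le E[B/(1-B)]=vK$, and the proof then yields the first bound of Theorem 2 with $1$ in place of $J(1/2)$. For $m=o(d)$, the constant $0.5$ of weighted recombination [1] therefore cannot be exceeded even with function values.

## 5. ASYMPTOTIC CONVERGENCE RATES

### 5.1 Reflected Sampling with Step-Size Adaptation

We now remove the scale-invariant step-size. The algorithm keeps a guess $R$ for an upper bound on $\|X-x^*\|$. During an epoch, it decreases the step-size at the speed predicted by Theorem 1. It then tests the guess and backtracks if necessary, in the manner of noisy binary search [8]. Set
$$\beta=ma^2,\qquad\alpha=\sqrt{1-\beta},\qquad N=\lceil d^{1/4}/\beta\rceil,\qquad\gamma=10d^2\alpha^N .$$
Throughout this subsection, $d$ exceeds a sufficiently large absolute constant. In particular, $\beta\le3/4$ by Lemma 3, and $\gamma\le10d^2\exp(-d^{1/4}/2)<1$.

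**Algorithm 2.** One epoch. Every $u$ is a fresh uniform unit vector.

```
given: parent X, guess R > 0
s ← d·R;  M ← X + s·u
repeat N times                                    (descent)
    run Algorithm 1 with η = a·s;  s ← α·s
if f(M) < f(X) then X ← M                         (injection)
repeat ⌈ln d⌉ times                               (test)
    Y ← X + (γR/(2d))·u
    if f(Y) < f(X) then X ← Y
if a test offspring was successful then R ← R/γ else R ← γR
```

Repeating epochs defines an elitist invariant algorithm with memory $m$.

LEMMA 7. *If $\|X-x^*\|\le R$ at the start of an epoch, then with probability $1-O(d^{-1/4})$ the descent ends with $\|M-x^*\|\le2d\alpha^NR$.*

PROOF. Let $\rho_i=\|M-x^*\|/s$ after $i$ blocks, so that $|\rho_0-1|\le1/d$. Put $\varepsilon=d^{-1/4}/32$, and let $\nu$ be the first $i$ with $|\rho_i^2-1|>\varepsilon$. For $i<\nu$, equation (1) reads $(1-\beta)\rho_{i+1}^2=\rho_i^2-2a\rho_iH_i+\beta$, where $H_i$ is a fresh copy of $H$. Equivalently,
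$$\rho_{i+1}^2=\rho_i^2+\frac{\beta(\rho_i-1)^2}{1-\beta}+\frac{2\rho_iW_i}{1-\beta},\qquad W_i=\beta-aH_i .\tag{6}$$
By Lemma 3, $W_i$ has conditional mean 0 and conditional variance at most $\beta/d$.

We have $N\beta\le2d^{1/4}$ and $|\rho_0^2-1|\le\varepsilon/4$. For $i<\nu$ we also have $|\rho_i-1|\le\varepsilon$ and $\rho_i^2\le2$. Up to time $\min(\nu,N)$, the middle terms of (6) therefore sum to at most $4N\beta\varepsilon^2\le\varepsilon/4$.

The last terms of (6), summed up to that time, form a martingale with variance at most $128N\beta/d\le256d^{-3/4}$. By Kolmogorov's maximal inequality for martingales, it stays in $[-\varepsilon/2,\varepsilon/2]$ except with probability $O(d^{-3/4}/\varepsilon^2)=O(d^{-1/4})$.

If it does stay there, then $\nu\le N$ would imply $|\rho_\nu^2-1|\le\varepsilon$, a contradiction. Hence $\rho_N\le2$. □

THEOREM 3. *Let $d$ be sufficiently large and $1\le m\le d$. On every spherical function, and for every initial parent and guess $R_0>0$, repeating Algorithm 2 gives a.s.*
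$$\overline{\mathrm{CR}}\le\big(1-O(d^{-1/4}\ln d)\big)\,\frac1{2m}\ln\Big(1-\frac{2m}{\pi d}\Big).$$

PROOF. The distance $r=\|X-x^*\|$ never increases, and we may assume that it stays positive. Write $R=R_0\gamma^j$, and let $\ell$ be the largest integer with $r\le R_0\gamma^\ell$. Define the score
$$S=\min(j,\,2\ell-j)\le\ell .$$
In an epoch, $\ell$ does not decrease and $j$ changes by $\pm1$. So $S$ decreases by at most 1. We claim that, whatever the past, $S$ increases by at least 1 with probability at least $1-\delta$, where $\delta=O(d^{-1/4})$.

*Case $j\le\ell$.* Here $S=j$ and $r\le R$. On the event of Lemma 7, the injection leaves $r\le2d\alpha^NR\le\gamma R$, so the new $\ell$ is at least $j+1$. The test steps have length $5d\alpha^NR>2r$, and hence all of them fail. The new score is $j+1$.

*Case $j>\ell$.* Here $S=2\ell-j\le j-2$. If $r\le\gamma R$ after the injection, then the new $\ell$ is at least $j+1$. The new score is then $j\pm1\ge S+1$.

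Otherwise $r>\gamma R$ when the test begins. Until the first success, each test offspring succeeds with probability
$$\Pr\Big(U_1>\frac{\gamma R}{4dr}\Big)\ge\Pr\Big(U_1>\frac1{4d}\Big)\ge\frac14 .$$
So a success occurs except with probability $(3/4)^{\ln d}\le d^{-1/4}$. In that case $j$ decreases by 1, and the new score is at least $\min(j-1,2\ell-j+1)=S+1$. This proves the claim.

Let $S_k$ be the score after $k$ epochs. The strong law for bounded martingale differences gives $\liminf S_k/k\ge1-2\delta$ a.s. Each epoch uses $T=mN+1+\lceil\ln d\rceil$ evaluations. Since $r\le R_0\gamma^S$ and $r$ is monotone,
$$\overline{\mathrm{CR}}\le(1-2\delta)\frac{\ln\gamma}T .$$

Finally, $mN\ge d^{1/4}/a^2\ge d^{5/4}$, so $T=mN(1+O(1/d))$. Moreover,
$$\ln\gamma=\frac N2\ln(1-\beta)+\ln(10d^2),$$
and the first term is at most $-d^{1/4}/2$. The result now follows from $\beta\ge2m/(\pi d)$. □

### 5.2 Deriving the Optimal Asymptotic Convergence Rate

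The two bounds meet when the memory is sublinear.

THEOREM 4 (OPTIMAL RATE). *Let $1\le m=m(d)\le d$. Then*
$$\lim_{d\to\infty}c(m,d)=\frac1\pi\quad\text{if and only if}\quad\frac md\to0 .$$
*More precisely, for large $d$,*
$$c(m,d)\ge\big(1-O(d^{-1/4}\ln d)\big)\Big(\frac1\pi+\frac m{\pi^2d}\Big),\tag{7}$$
*and, if $m\le d/100$,*
$$c(m,d)\le\frac1\pi+O\big(\sqrt{m/d}\big).\tag{8}$$

PROOF. Theorem 3 and the inequality $-\ln(1-x)\ge x+x^2/2$ give (7).

In Theorem 2 take $L=\lceil\sqrt{(m+1)d}\,\rceil$. Then $(m+1)/L$, $K/d$ and $K(K+2)/(L(d-m))$ are all $O(\sqrt{m/d})$. Hence, uniformly in $p$,
$$d\,\Gamma(p)=J(p)/2+O\big(\sqrt{m/d}\big).\tag{9}$$
Taking $p=1/2$ gives (8).

If $m/d\to0$, both bounds tend to $1/\pi$. If not, (7) keeps $c(m,d)$ away from $1/\pi$ along a subsequence. □

Equation (9), Theorem 2 and Lemma 4 also determine the success frequency of an optimal algorithm.

COROLLARY 8 (SUCCESS FREQUENCY). *Consider invariant algorithms with memory $o(d)$ on spherical functions with $x^*\neq X_0$. Suppose that their fractions of successful iterations converge a.s. to numbers $p_d$, and that $p_d\to p$. Then a.s.*
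$$d\,\underline{\mathrm{CR}}\ge-J(p)/2-o(1).$$
*In particular, the normalized rate can tend to $-1/\pi$ only if $p=1/2$. For $p\le1/5$, it is asymptotically at least $-J(1/5)/2=-0.2449\ldots$*

## 6. NUMERICAL VALUES OF CONVERGENCE RATES

The values in this section come from the formulae above, and no simulation is involved.

For one stored point and scale-invariant step-size, Theorem 1 guarantees the following normalized speed of the center (rounded down).

| $d$ | 2 | 3 | 5 | 10 | 20 | 40 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $-\frac d2\ln(1-a^2)$ | 0.519 | 0.431 | 0.378 | 0.346 | 0.331 | 0.324 | 0.318 |

The next table compares elitist strategies for $d\to\infty$.

| Strategy | Memory | Normalized rate |
|---|---|---|
| (1+1)-ES [9, 15] | 0 | $-0.202$ |
| Mirrored sampling with sequential selection [2] | 1 | $-0.235$ |
| Reflected sampling | 1 | $-1/\pi=-0.318\ldots$ |
| Best invariant algorithm | $1\le m=o(d)$ | $-1/\pi$ |
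| Reflected sampling | $d/2$ | $\le-0.383$ |
| Reflected sampling | $d$ | $\le-0.506$ |

With the same memory, reflected sampling is thus about 35% faster than mirrored sampling. It is about 57% faster than the (1+1)-ES.

## 7. DISCUSSION

We have determined how far sampling with limited memory can accelerate an elitist evolution strategy on spherical functions. One stored point suffices to gain a factor $e$ in distance every $(\pi+o(1))d$ evaluations. No invariant use of $o(d)$ stored points does better, whether through longer mirrored sequences, orthogonal samples, evolution paths or a low-rank covariance model. Since Theorem 2 counts comparisons, it also applies to populations. A comparison-based strategy with sublinear memory and normalized rate $-c$ per evaluation must asymptotically make at least $\pi c$ comparisons per evaluation.

The invariance assumption cannot be dropped. Given a cube that contains the optimum, bisecting the coordinates in turn needs only one stored point and halves the cube's side length every $d$ comparisons. A sampling scheme with sublinear memory that beats $1/\pi$ must therefore violate invariance, for example by depending on a coordinate system.

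Our results have three limitations.

- They concern spherical functions, on which Proposition 1 is exact. We make no claim about the performance of reflected sampling on other functions.
- Algorithm 2 is designed for a short proof, and its guarantee takes effect only in very large dimension. A practical step-size rule remains to be designed.
- For $m=\kappa d$ with small $\kappa>0$, the gain over $1/\pi$ is located only between the orders $\kappa$ and $\sqrt\kappa$. The exact dependence of the optimal rate on $\kappa$ is open.
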